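# A Short Proof of Finite-Memory Near-Optimal Learning for Markov Decision Processes with Long-Run Average Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Křetínský, Michel, Michel and Pérez (2020) showed that a finite-memory strategy which repeatedly explores, exploits and forgets is almost surely near-optimal for the mean payoff in an unknown strongly connected Markov decision process. We give a short elementary proof for the same strategy, with explicit phase lengths. The idea is to judge each Markov chain only by its worst starting state. One inequality then does the work of both the mixing-time analysis and the robustness theorem for mean payoff.

## 1 INTRODUCTION

**Markov decision processes** (MDPs) model a controller acting in a random environment. In online learning, the controller does not know the probabilities and rewards, and must estimate them on the single run on which it is judged.

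**Long-run average reward** (mean payoff) is delicate to learn with finite memory. A bounded sample can be misleading, and a strategy that is good in the limit may be poor for a long time. Nevertheless, Křetínský et al. (2020, Theorem 1) proved that a *forgetful* strategy comes within $\varepsilon$ of the optimum with probability 1, given a lower bound on the nonzero transition probabilities.

**Our contributions** are the following.

- We compare the worst $k$-step average of a finite Markov chain with its worst mean payoff (Lemma 2). The argument takes a few lines and treats periodic and reducible chains like any other.
- We deduce the theorem in full, with closed formulas for the phase lengths. We use no stationary distributions, recurrent classes, mixing times, discounting or bias functions.

Besides Chebyshev's inequality and the Borel–Cantelli lemma, we quote only the existence of optimal memoryless strategies, which is already needed to define the forgetful strategy.

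**Related work.** The strategy and the theorem are due to Křetínský et al. (2020), building on Křetínský et al. (2018). Their proof uses robustness of the mean payoff under perturbation, and makes the concentration bounds of Tracol (2009) effective for unknown chains. It bounds mixing times through exact-mixing stopping rules (Lovász and Winkler, 1995; Propp and Wilson, 1998).

Pérez (2021) gives an exposition for a variant with growing episodes. There, robustness follows Solan (2003) and Chatterjee (2012), through the Freidlin–Wentzell formula and a vanishing discount. Convergence is obtained by decomposing the chain and verifying Doeblin's condition.

Another route to such estimates is the bias, a solution of the Poisson equation. Ortner (2024) gives a short perturbation bound for unichain processes in terms of its span. Zurek and Chen (2024) use it to analyse optimal strategies of an empirical model, given a simulator. Neyman (2026, Lemma 4) gives a short proof of the known $1/k$ convergence rate of $k$-step averages, with a model-dependent constant. To obtain the present theorem this way, one must construct the bias and bound it uniformly, also for strategies with several recurrent classes. Lemma 2 avoids these steps.

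Our other ingredients are known. Lemma 1 is a textbook law of large numbers. Lemma 3 is a form of the finite-horizon simulation lemma of Kearns and Singh (2002). Exploring in blocks and rounding the rewards follow Křetínský et al. (2018). Lemma 2 itself combines two familiar devices: shifting an averaging window by one step, and propagating a bound along edges, as in the local Harnack inequality on graphs. What we add is that applying them at the worst starting state suffices for the whole theorem.

## 2 PRELIMINARIES

### 2.1 MARKOV CHAINS

A finite *Markov chain* $\mathcal C=(Q,P,R)$ has transition probabilities $P(s'|s)$ and rewards $R(s,s')\in[0,1]$. We write $\Pr^s_{\mathcal C}$ and $\mathrm E^s_{\mathcal C}$ for probability and expectation from state $s$. For a run with rewards $r_0,r_1,\dots$, let

$$\mathbf{Avg}_k=\frac1k\sum_{i=0}^{k-1}r_i,\qquad \mathbf{MP}=\liminf_{k\to\infty}\mathbf{Avg}_k .$$

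### 2.2 MARKOV DECISION PROCESSES

An *MDP* $\mathcal M=(Q,q_0,A,P,R)$ has finite sets $Q$ of states and $A$ of actions, and an initial state $q_0$. Each state $q$ has a nonempty set $A(q)$ of available actions. Playing $a\in A(q)$ leads to $q'$ with probability $P(q'|q,a)$ and earns $R(q,a,q')\in[0,1]$. For $e=(q,a,q')$ we abbreviate these numbers by $P(e)$ and $R(e)$, and call $e$ a *transition* if $P(e)>0$.

A *strategy* $\sigma$ maps each history to a distribution on the available actions, and so induces a process $\mathcal M^\sigma$. It has *finite memory* if a finite stochastic Mealy machine implements it. If $\tau$ is memoryless and deterministic, then $\mathcal M^\tau$ is a Markov chain on $Q$. The *value* is $\mathbf{Val}(\mathcal M)=\sup_\sigma \mathrm E^{q_0}_{\mathcal M^\sigma}[\mathbf{MP}]$.

**Fact** (Puterman, 2005; Gimbert, 2007)**.** *Every MDP has a memoryless deterministic strategy that maximizes the expected mean payoff among all strategies, from every state simultaneously.*

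We call such a strategy *optimal*.

### 2.3 ASSUMPTIONS

We assume that $\mathcal M$ is a single *end component*, that is, its transitions form a strongly connected graph on $Q$. The learner knows the states and available actions, and observes the run with its rewards. It also knows a rational $p=\mathbf p_{\min}>0$ with $P(e)\ge p$ for all transitions $e$. The original theorem further assumes that the set of transitions is known, which we do not need.

Fix integers $n\ge|Q|$ and $m\ge|A|$, and let $\alpha=(p/m)^n$. From any state, there is a path of at most $n$ steps ending with any prescribed transition. Hence, if actions are chosen uniformly at random, then for every state $s$ and transition $e$,

$$\Pr\nolimits^s[\,e\text{ is taken within the first }n\text{ steps}\,]\ge\alpha. \tag{1}$$

### 2.4 AVERAGING

**Lemma 1.** *Let $X_1,X_2,\ldots\in[0,1]$ be adapted to a filtration $(\mathcal F_i)_{i\geq0}$, and let $D_N=\sum_{i=1}^N(X_i-\mathrm E[X_i\mid\mathcal F_{i-1}])$. Then $\Pr[|D_N|\ge x]\le N/(4x^2)$ for all $x>0$, and $D_N/N\to0$ almost surely.*

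*Proof.* The summands are uncorrelated, with mean 0 and variance at most $1/4$. The first claim is thus Chebyshev's inequality. For $N=j^2$ and $x=j^{7/4}$ the bound is summable in $j$, so $D_{j^2}/j^2\to0$ almost surely by Borel–Cantelli. Finally, $|D_N-D_{j^2}|\le 2j$ for $j^2\le N<(j+1)^2$. □

**Corollary 1.** *Cut a run into consecutive blocks of a fixed length. If the expected average reward of every block, given the history before it, is at least $c$, then $\mathbf{MP}\ge c$ almost surely. If it is at most $c$, then $\mathbf{MP}\le c$ almost surely.*

*Proof.* Apply Lemma 1 to the block averages. An unfinished block has bounded length and does not affect the limit. □

## 3 FORGETFUL LEARNING

The strategy $\sigma_\varepsilon$ of Křetínský et al. (2020) repeats the following *episode* forever.

- **Explore:** Play uniformly random available actions for $L$ steps. Let $N(q,a)$ and $N(e)$ count the occurrences of $(q,a)$ and of $e=(q,a,q')$. Form the MDP $\widehat{\mathcal M}$ with $\widehat P(e)=N(e)/N(q,a)$ and with the observed rewards as $\widehat R$. Undetermined entries get arbitrary default values.
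- **Exploit:** For $O$ steps, follow an optimal strategy $\tau$ of $\widehat{\mathcal M}$, selected by any fixed rule.
- **Forget:** Erase all observations.

**Theorem 1** (Křetínský et al., 2020)**.** *For every $\varepsilon\in(0,1)$, one can compute $L,O\in\mathbb N$ from $\varepsilon,n,m,p$ alone such that $\sigma_\varepsilon$ has finite memory and*

$$\Pr\nolimits^{q_0}_{\mathcal M^{\sigma_\varepsilon}}[\,\mathbf{MP}\ge\mathbf{Val}(\mathcal M)-\varepsilon\,]=1 .$$

Decreasing $\varepsilon$ if necessary, we take it to be rational. We prove the theorem with

$$\eta=\frac\varepsilon6,\qquad k=\left\lceil\frac{n(2/p)^n}{\eta}\right\rceil,\qquad \delta=\frac{\eta}{k+1},\qquad \ell=\left\lceil\frac{2n^3m}{\eta\,\delta^2\alpha^2}\right\rceil,$$

$$L=n\ell,\qquad O=kL .$$

The memory is finite because it holds only the history of the current episode, and $\mathcal M$ has finitely many histories of at most $L+O$ steps. To obtain one machine for all reward functions, round the observed rewards down to multiples of $\delta$. The proof covers both exact and rounded rewards.

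*Proof idea.*

- Measured from the worst starting state, mean payoff and $k$-step average nearly agree, and $k$-step averages are insensitive to small errors in the model (Section 4).
- So if $\widehat{\mathcal M}$ is accurate, then $\tau$ is near-optimal in $\mathcal M$ over $k$ steps, wherever it starts (Section 5.1).
- The model is usually accurate (Section 5.2). Thus every episode is near-optimal in expectation, and Corollary 1 applies (Section 5.3).

## 4 WORST STARTING STATES

For a finite Markov chain $\mathcal C$, define

$$w_k(\mathcal C)=\min_{s}\mathrm E^s_{\mathcal C}[\mathbf{Avg}_k],\qquad w_\infty(\mathcal C)=\min_s\mathrm E^s_{\mathcal C}[\mathbf{MP}].$$

The two lemmas of this section hold for all $k\ge1$ and $\delta\in(0,1)$.

**Lemma 2.** *If $\mathcal C$ has at most $n$ states and its nonzero transition probabilities are at least $\lambda>0$, then*

$$w_k(\mathcal C)\le w_\infty(\mathcal C)\le w_k(\mathcal C)+\frac{n\lambda^{-n}}{k}.$$

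*Proof.* The left inequality is Corollary 1 for blocks of length $k$.

For the right one, let $V(s)=\mathrm E^s_{\mathcal C}[r_0+\dots+r_{k-1}]$. Shifting the window by one step gains at most 1:

$$\sum_{s'}P(s'|s)V(s')=\mathrm E^s_{\mathcal C}[r_1+\dots+r_k]\le V(s)+1 .$$

Let $s_*$ minimize $V$, and put $u=V-V(s_*)$. Then $\sum_{s'}P(s'|s)u(s')\le u(s)+1$, and every term of this sum is nonnegative. Therefore

$$u(s')\le\frac{u(s)+1}{\lambda}\qquad\text{whenever }P(s'|s)>0 .$$

Starting from $u(s_*)=0$ and following a shortest path, we obtain $u(s)\le\sum_{i=1}^{n-1}\lambda^{-i}\le n\lambda^{-n}$ for every $s$ reachable from $s_*$.

On a run from $s_*$, every block of $k$ steps begins in such a state $s$. Its expected average reward is then $V(s)/k\le w_k(\mathcal C)+n\lambda^{-n}/k$. By Corollary 1, the same bound holds for $\mathrm E^{s_*}_{\mathcal C}[\mathbf{MP}]$, and hence for $w_\infty(\mathcal C)$. □

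**Definition 1.** *Two Markov chains on the same states, or two MDPs with the same states and available actions, are* $\delta$-close *if $P'\ge(1-\delta)P$ and $P\ge(1-\delta)P'$ entrywise, and $|R-R'|\le\delta$ on their common set of transitions.*

**Lemma 3.** *If $\mathcal C$ and $\mathcal C'$ are $\delta$-close, then $|w_k(\mathcal C)-w_k(\mathcal C')|\le(k+1)\delta$.*

*Proof.* Fix a state $s$. For a $k$-step path from $s$, let $f\in[0,1]$ be its average reward under $R'$. The probability of the path in $\mathcal C'$ is at least $(1-\delta)^k\ge1-k\delta$ times its probability in $\mathcal C$. Hence

$$\mathrm E^s_{\mathcal C'}[\mathbf{Avg}_k]=\mathrm E^s_{\mathcal C'}[f]\ge\mathrm E^s_{\mathcal C}[f]-k\delta\ge\mathrm E^s_{\mathcal C}[\mathbf{Avg}_k]-(k+1)\delta .$$

Minimize over $s$, and then exchange the roles of the two chains. □

## 5 ANALYSIS OF AN EPISODE

We now use the parameters of Section 3 and write $v=\mathbf{Val}(\mathcal M)$.

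### 5.1 EXPLOITATION

**Lemma 4.** *If $\widehat{\mathcal M}$ is $\delta$-close to $\mathcal M$ and $\tau$ is optimal in $\widehat{\mathcal M}$, then $w_k(\mathcal M^\tau)\ge v-4\eta$.*

*Proof.* Let $\pi$ be optimal in $\mathcal M$. By (1), uniform play reaches $q_0$ almost surely from any state. Switching to $\pi$ at that moment yields expected mean payoff $v$, since $\mathbf{MP}$ ignores finite prefixes. As $\pi$ is optimal from every state, $w_\infty(\mathcal M^\pi)\ge v$.

Since $\delta\le1/2$, the nonzero probabilities of both MDPs are at least $p/2$. By the choice of $k$ and $\delta$, the errors in Lemmas 2 and 3 are therefore at most $\eta$. Thus

$$\begin{aligned}
w_k(\mathcal M^\tau)&\ge w_k(\widehat{\mathcal M}^\tau)-\eta &&\text{(Lemma 3)}\\
&\ge w_\infty(\widehat{\mathcal M}^\tau)-2\eta &&\text{(Lemma 2)}\\
&\ge w_\infty(\widehat{\mathcal M}^\pi)-2\eta &&\text{(optimality of }\tau)\\
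&\ge w_k(\widehat{\mathcal M}^\pi)-2\eta &&\text{(Lemma 2)}\\
&\ge w_k(\mathcal M^\pi)-3\eta &&\text{(Lemma 3)}\\
&\ge w_\infty(\mathcal M^\pi)-4\eta &&\text{(Lemma 2),}
\end{aligned}$$

and the last expression is at least $v-4\eta$. □

### 5.2 EXPLORATION

**Lemma 5.** *From any starting state, an exploration phase produces an MDP $\widehat{\mathcal M}$ that is $\delta$-close to $\mathcal M$ with probability at least $1-\eta$.*

*Proof.* Let $x=\delta\alpha\ell/2$ and fix a transition $e=(q,a,q')$. Each of the inequalities

$$N(e)\ge\alpha\ell-x,\qquad |N(e)-P(e)N(q,a)|\le x \tag{2}$$

fails with probability at most $L/(4x^2)$, by the following applications of Lemma 1.

- For the first, cut the phase into $\ell$ blocks of $n$ steps, and let $X_i$ indicate that $e$ occurs in block $i$. Then $N(e)\ge\sum_iX_i$. By (1), the expectation of $X_i$ given the earlier blocks is at least $\alpha$.
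- For the second, let $X_i$ indicate that step $i$ is $e$, and let $\mathcal F_{i-1}$ record everything up to and including the choice of action in step $i$. Then $D_L=N(e)-P(e)N(q,a)$.

There are at most $n^2m$ transitions. So (2) holds for all of them, except with probability at most

$$\frac{2n^2mL}{4x^2}=\frac{2n^3m}{\delta^2\alpha^2\ell}\le\eta .$$

Suppose that it does. Then $N(e)\ge\alpha\ell/2=x/\delta>0$ for every transition $e$. Thus every available action has been tried, $\widehat P$ and $P$ have the same support, and every transition's reward is recorded within $\delta$. Moreover, $|N(e)-P(e)N(q,a)|\le\delta N(e)$. Dividing by $N(q,a)$ gives $|\widehat P(e)-P(e)|\le\delta\widehat P(e)$. Hence $P(e)\ge(1-\delta)\widehat P(e)$ and $\widehat P(e)\ge P(e)/(1+\delta)\ge(1-\delta)P(e)$. □

### 5.3 PROOF OF THEOREM 1

Rewards are nonnegative, so we may assume $v>\varepsilon$. Condition on any history at the start of an episode. By Lemma 5, the model learnt in this episode is $\delta$-close to $\mathcal M$ with probability at least $1-\eta$.

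The exploitation phase consists of $L$ blocks of $k$ steps. Given a $\delta$-close model, each block has expected average reward at least $v-4\eta$, whichever state it starts in (Lemma 4). These blocks make up a fraction $k/(k+1)\ge1-\eta$ of the episode. Counting all other rewards as 0, the expected average reward of the episode is at least

$$(1-\eta)^2(v-4\eta)\ge v-6\eta=v-\varepsilon .$$

Corollary 1, with the episodes as blocks, gives $\mathbf{MP}\ge v-\varepsilon$ almost surely. □

### 5.4 THE CHOICE OF OPTIMAL STRATEGY

As in Křetínský et al. (2018), $\tau$ is deterministic and optimal from every state. We do not require it to be unichain. Both conventions are needed if $L$ and $O$ are to work for every choice of $\tau$.

**Example.** Take two states $q_0,q_1$ with deterministic actions *stay* and *switch*. Staying in $q_0$ earns 1 and everything else earns 0, so the value is 1. Suppose even that $\widehat{\mathcal M}=\mathcal M$, and let $\tau$ stay in $q_0$ and leave $q_1$ with probability $\beta$. For $L\ge1$, exploration ends in $q_1$ with probability $1/2$, so Corollary 1 gives $\mathbf{MP}\le1/2+\beta O$ almost surely. For $\beta=0$, the strategy $\tau$ is deterministic but optimal only from $q_0$. For $\beta=1/(4O)$, it attains the value from both states but is randomized. In either case $\mathbf{MP}\le3/4$.

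Our proof does cover randomized $\tau$ whose nonzero action probabilities are at least a known $\beta>0$. It suffices to keep the actions as labels on the edges of the induced chains, and to replace $2/p$ by $2/(\beta p)$ in the definition of $k$.

## 6 CONCLUSION

Almost-sure near-optimality of forgetful learning follows from one inequality about worst starting states, together with a comparison of finite paths and a second-moment bound. The phase lengths depend only on $\varepsilon$, $\mathbf p_{\min}$ and upper bounds on $|Q|$ and $|A|$. This is the uniformity that Křetínský et al. (2020, Theorems 4 and 5) use to pass to modal MDPs, so our proof can replace the original one there as well.

We chose the constants for brevity. They are exponential in $n$, and $L$ and $O$ grow as $\varepsilon^{-5}$ and $\varepsilon^{-6}$. We claim no improvement in sample complexity.
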